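# Opacity of Parametric Discrete Event Systems with a Black-Box Solver: Tight Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-parameters extended finite automata (EP-EFAs) model discrete event systems whose events carry data, and their opacity is verified with a satisfiability solver. For $N$ states, $M$ transitions and step-length $K$, Deng, Qiu and Yang gave a bound of $2^{N+MK}$ solver calls. We determine how far verification can be improved when the solver is a black box that handles the observable parts of the guards. We assume that each call adds no quantifiers, has polynomially many data variables, and is written out in full. For current-state, initial-state and infinite-step opacity, the optimal expected running time is then $2^{3N/2}$, up to polynomial factors. First, we prove the lower bound. It needs no complexity hypothesis and holds for bounded-error algorithms, even on fully observable systems with $K=1$ and $M<2N$. Second, we attain it with a zero-error randomized algorithm. More generally, with calls of length about $s\le 2^{N/2}$, the optimal expected number of calls is $4^N/s^2$, again up to polynomial factors.

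**Index Terms:** Opacity, discrete event systems, extended finite automata, symbolic automata, query complexity.

## I. Introduction

A discrete event system is *opaque* if an intruder who watches it can never be sure that a secret behavior has occurred; see [2] for a survey. For a finite automaton with $N$ states and an explicit alphabet, current-state, initial-state and infinite-step opacity can be verified in time $2^N$ times a polynomial [3], [4]. Under the strong exponential time hypothesis, time $2^{N/(2+\varepsilon)}$ is not enough for any $\varepsilon>0$ [4].

Deng, Qiu and Yang [1] extended the theory to systems that exchange data. In their EP-EFAs, a transition reads up to $K$ data values and tests them with a predicate. They verify opacity by building a *symbolic observer* with a satisfiability solver. Their bound for $N$ states and $M$ transitions is $g(K)\,2^{N+MK}$, where $g(K)$ is the cost of a call with $K$ free variables. Infinite-step opacity costs a further $4^N$. The method treats the solver as a black box, so it is independent of the data type.

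The factor exponential in $M$ comes from enumerating Boolean combinations of guards, as in the determinization of symbolic automata [5], [6]. One can avoid it by testing each pair of state sets for a transition, which takes about $4^N$ calls. Since the observer may have nearly $4^N$ transitions, no method that builds it can do much better. A verifier, however, need not build the observer, and one long call can test many transitions together. The number of calls therefore has to be weighed against their length, the parameter by which solver cost is measured in [6].

In this paper we find the optimal trade-off. The results hold for all three opacity properties in the black-box model of Section III. The main contributions are as follows.

1) Consider a bounded-error verifier whose calls have at most $z\le2^{N/2}$ data variables and lengths $\ell_1,\ell_2,\dots$. We prove that on some fully observable system with $K=1$ and $M=2N-3$,
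$$\mathbb E\sum_i\min\{\ell_i^2,\,2^N\}=\Omega\!\left(\frac{4^N}{N^3z^4}\right).$$
In particular, a verifier with calls of polynomial length needs $4^N/\mathrm{poly}(N)$ calls.

2) For every $s\le2^{N/2}$, we give a zero-error randomized verifier that makes $4^N/s^2$ calls in expectation, each of length $s$, up to factors polynomial in $N,M,K$. Its calls have at most $K$ variables. It rests on a new algorithm for directed reachability, which uses an expected $O(n\log^3n)$ tests for an edge between two sets of $\lceil\sqrt n\rceil$ vertices.

3) The bounds match for verifiers with polynomially many data variables per call. Their optimal expected running time is $2^{3N/2}$, up to polynomial factors.

The closest lower bounds that we know are those of Feldman *et al.* [7] for invariant inference from black-box queries. They count queries and do not charge for length. Edge-detection queries have been studied for undirected connectivity [8], and the exponent $3/2$ also governs the quantum query complexity of connectivity [9]. We have not found a trade-off of the present kind for EP-EFAs or for symbolic automata.

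Several earlier ideas enter the proofs. Lemma 3 adapts the random-order argument of Paturi, Pudlák and Zane [10]. Lemma 6 combines the sampling of heavy and light vertices from directed low-diameter decompositions [11], [12] with the use of thin search layers as separators [13]. The product graph in Lemma 8 is due to Balun and Masopust [3].

Section II recalls the model, and Section III states the problem and the assumptions. Section IV proves the lower bound. Section V gives the algorithms, and Section VI concludes.

## II. Parametric Models

We write $[m:n]$ for $\{m,\dots,n\}$. Guards are predicates of a Boolean algebra, which fixes a data domain $X$ and the meaning of the atomic predicates.

**Definition 1** ([1]). An *EP-EFA* is a tuple $S=(Q,\Sigma,X,Q_0,T)$ with finite sets of states $Q$, event tags $\Sigma$, initial states $Q_0\subseteq Q$ and transitions $T$. A transition $q\xrightarrow[l]{\sigma:\varphi}q'$ can be taken with any tuple in $X^l$ that satisfies its guard $\varphi$. The number $l\ge0$ is its *step-length*.

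Throughout, $N=|Q|$, $M=|T|$, and $K\ge1$ is the largest step-length. The notation $O^*$ hides factors polynomial in $N$, $M$ and $K$.

A unary predicate $\vartheta$ specifies the observable data values. When a transition is taken, the intruder sees neither its tag nor the entries that fail $\vartheta$. The remaining entries form an *observable unit* $\langle a_1,\dots,a_j\rangle$. If none remain, the step is *silent*. The *observation* of a run is its sequence of units.

For $P\subseteq Q$, let $\delta(P,w)$ be the set of states at which a run from $P$ with observation $w$ can end. Then $\delta(P,ww')=\delta(\delta(P,w),w')$, and $\delta(P,\epsilon)$ is the closure of $P$ under silent steps.

For $t\in T$ and $j\in[0:K]$, the *observable guard* $\gamma_{t,j}(x_1,\dots,x_j)$ states that $t$ can be taken with a tuple whose observable entries are exactly $x_1,\dots,x_j$, in this order. In particular, $\gamma_{t,0}$ states that $t$ can be silent. These are the predicates formed in Step 1 of [1, Algorithm 1] by quantifying the unobservable parameters existentially.

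## III. Problem Formulation and Assumptions

Let $Q_s$ and $Q_{ns}$ be the sets of secret and non-secret states. For initial-state opacity they are subsets of $Q_0$.

**Definition 2.** The EP-EFA $S$ is *current-state opaque*, *initial-state opaque* or *infinite-step opaque* if, respectively, the following holds for all observations $w,w'$:
$$\delta(Q_0,w)\cap Q_s\ne\varnothing\ \Rightarrow\ \delta(Q_0,w)\cap Q_{ns}\ne\varnothing,\tag{1}$$
$$\delta(Q_s,w)\ne\varnothing\ \Rightarrow\ \delta(Q_{ns},w)\ne\varnothing,\tag{2}$$
$$\delta(\delta(Q_0,w)\cap Q_s,w')\ne\varnothing\ \Rightarrow\ \delta(\delta(Q_0,w)\cap Q_{ns},w')\ne\varnothing.\tag{3}$$

These are the conditions decided in [1, Theorems 4–6]. We study algorithms under the following assumptions.

- ***Assumption 1:*** The algorithm receives the descriptions of $S$, $\vartheta$, $Q_s$ and $Q_{ns}$. It learns about the algebra only by asking a solver whether predicates are satisfiable.
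- ***Assumption 2:*** Such a *call* is built from the observable guards, referred to by index, and the atomic predicates of $S$. It may use Boolean connectives, substitution of variables, equality, if-then-else terms, Boolean variables and shared subformulas. It adds no quantifiers.
- ***Assumption 3:*** Each call is written out in full as a nonempty bit string in a fixed encoding. Its *length* is the number of bits, and writing it takes at least proportional time. Its *width* is the number of data variables in it.

**Definition 3.** A *verifier* is a randomized algorithm satisfying Assumptions 1–3 that, for every input and every algebra, answers correctly with probability at least $2/3$. It is *zero-error* if it never answers incorrectly.

**Remark 1.** The algorithms of [1] also need a solver for Boolean combinations of observable guards. Decidable satisfiability of the original guards is not enough, because quantifiers over array indices can cause undecidability [14].

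To see this, let $X$ consist of the natural numbers, which are unobservable, and the finitely supported arrays $\mathbb N\to\mathbb N$, which are observable. Quantifier-free formulas with array reads and linear arithmetic are decidable. Read an array $a$ as a number $a[0]$ followed by configurations $C_0,C_1,\dots$ of a two-counter machine, with three entries each. From the initial state, one transition leads to a secret state on every array. A second leads to a non-secret state on $\langle a,i\rangle$ if $C_0$ is not initial, or $C_{a[0]}$ is not halting, or $i<a[0]$ and $C_{i+1}$ is not the successor of $C_i$. This system is current-state opaque exactly when the machine does not halt.

## IV. Lower Bounds for Opacity of EP-EFAs

We first hide an arbitrary directed graph in the algebra of one fixed EP-EFA. We then choose the graph at random, so that a short call reveals little about it.

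### A. Encoding a Directed Graph

Let $N$ be large and $d=N-3$. Let $V$ be the family of $\lfloor d/2\rfloor$-element subsets of $[1:d]$, so that
$$n=|V|=\Theta(2^N/\sqrt N).$$
Fix distinct $U_{\rm in},U_{\rm out}\in V$.

Every nonempty edge set $X\subseteq V\times V$ defines an algebra with domain $X$. For $x=(U,U')$, the atomic predicate $p_i(x)$ means $i\in U$, and $r_i(x)$ means $i\in U'$. The predicate $\tau=\bigwedge_{i\in U_{\rm out}}r_i$ holds exactly when $U'=U_{\rm out}$.

The EP-EFA $S_N$ has states $q_{\rm s},q_{\rm g},q_{\rm c},q_1,\dots,q_d$. It has the following $2N-3$ transitions of step-length one, with distinct tags, where $i\in[1:d]$:
$$q_{\rm s}\xrightarrow{\top}q_{\rm s},\quad q_{\rm c}\xrightarrow{\top}q_{\rm c},\quad q_{\rm g}\xrightarrow{\neg\tau}q_{\rm g},\quad q_{\rm g}\xrightarrow{r_i\wedge\neg\tau}q_i,\quad q_i\xrightarrow{\neg p_i}q_{\rm c}.$$
For $U\in V$, write $[U]=\{q_{\rm g}\}\cup\{q_i:i\in U\}$. Put $Q_0=\{q_{\rm s}\}\cup[U_{\rm in}]$, $\vartheta=\top$ and $Q_s=\{q_{\rm s}\}$. All other states, or all other initial states in the case of (2), are non-secret. The description of $S_N$ does not depend on $X$.

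**Lemma 1.** *Each of the three opacity properties fails for $S_N$ over $X$ if and only if the graph $(V,X)$ has a path from $U_{\rm in}$ to $U_{\rm out}$.*

*Proof.* The state $q_{\rm s}$ permits every data value and is disconnected from the other states. Hence each of (1)–(3) fails exactly when $\delta([U_{\rm in}],w)=\varnothing$ for some $w\in X^*$.

Suppose that the value $(U_1,U')$ is read from $[U]$. If $U_1\ne U$, then some $i$ lies in $U\setminus U_1$, because the two sets have equal size. The state $q_{\rm c}$ is then entered and remains possible forever. If $U_1=U$, the next set is $\varnothing$ when $U'=U_{\rm out}$, and $[U']$ otherwise. So the empty set can be reached exactly by following a path from $U_{\rm in}$ to $U_{\rm out}$. ∎

Fix a width bound $z\in[1:2^{N/2}]$. The observable guards of $S_N$ are its own guards or $\bot$, so every call is quantifier-free. Its truth value at given pairs from $V\times V$ is therefore independent of $X$.

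A *witness* for a call $F$ is a set of at most $z$ pairs from which a satisfying valuation can be drawn. We use only two facts about calls:

- $F$ is satisfiable over $X$ if and only if $X$ contains a witness for $F$.
- There are at most $2^\ell$ calls of length $\ell$.

### B. A Random Family of Graphs

Put $k=\lfloor n/(12z)\rfloor$, which is at least $32$ for large $N$. Choose vertices $c_0=U_{\rm in},c_1,\dots,c_k=U_{\rm out}$, and lay out the following directed paths. Each has $2z$ edges, and they are disjoint except at the vertices $c_j$.

- *Row* $j\in[1:k]$ consists of a path from $c_{j-1}$ to a new vertex $u_j$, and a path from a new vertex $v_j$ to $c_j$.
- *Column* $y\in[1:2k]$ consists of a path from a new vertex $y^-$ to a new vertex $y^+$.

This uses $1+k(8z+3)\le n$ vertices. Rows and columns are both called *lines*. The *link* of row $j$ and column $y$ is
$$\lambda(j,y)=\{(u_j,y^-),\ (y^+,v_j)\}.$$
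Distinct links are disjoint.

Choose a uniformly random injection $\mu:[1:k]\to[1:2k]$. The $k$ columns outside its image are *spare*. Each line $a$ receives a value $\omega_a\in[0:2z]$, and is *intact* if $\omega_a=0$ and *broken* otherwise.

Columns in the image of $\mu$ are intact. The rows and spare columns receive independent values, equal to $0$ with probability $1/2$ and otherwise uniform in $[1:2z]$.

The graph $X_0$ has the following edges.

1) All path edges, except that a broken line $a$ loses the $\omega_a$-th edge of each of its paths.
2) The edge $(c_{j-1},c_j)$ for every broken row $j$.
3) The link $\lambda(j,y)$ whenever row $j$ or column $y$ is broken.
4) The link $\lambda(j,\mu(j))$ for every row $j$.

For $j\in[1:k]$, the graph $X_j\subseteq X_0$ is defined in the same way, except that rule 4) is omitted for row $j$. The links of rule 3) are decoys: they make calls satisfiable but never contribute to a violation of opacity.

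**Lemma 2.** *The graph $X_0$ has a path from $c_0$ to $c_k$. If row $j$ is intact, then $X_j$ has no such path.*

*Proof.* In $X_0$, the vertex $c_{i-1}$ reaches $c_i$ by rule 2) if row $i$ is broken, and through column $\mu(i)$ otherwise.

Now consider $X_j$. If row $i$ is broken, then $u_i$ cannot be reached from $c_0$, and $v_i$ cannot reach $c_k$. If column $y$ is broken, then $y^-$ cannot reach $c_k$, and $y^+$ cannot be reached from $c_0$. Hence no edge of rule 3) lies on a path from $c_0$ to $c_k$.

Once these edges are removed, each column is linked to at most one row. A path can therefore leave $c_{i-1}$ only towards $c_i$, and for $i=j$ it cannot arrive. ∎

### C. What a Short Call Can Detect

Let $F$ be a call and $j\in[0:k]$. A *probe of $F$ in $X_j$* is a pair $(i,y)$, consisting of an intact row and an intact spare column, such that $F$ is unsatisfiable over $X_j$ but satisfiable over $X_j\cup\lambda(i,y)$. A line is *exposed* if it occurs in a probe.

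**Lemma 3.** *Fix $F$, $j$ and $\mu$, and let $\kappa$ be the number of exposed lines. For every $\xi>0$,*
$$\Pr_\omega[\kappa\ge5z\xi]\le2^{-\xi}.$$

*Proof.* Reveal the values of the rows and spare columns in some order $\pi$. Just before $\omega_a$ is revealed, call a possible value *fatal* if, together with the values already revealed, it makes $F$ satisfiable over $X_j$ for every completion. Call $a$ *risky* if its fatal values have total probability at least $1/4$.

Assign a factor to each line. The factor is $1$ if the line is not risky. For a risky line, it is $0$ if the revealed value is fatal and $4/3$ otherwise. Given the past, each factor has expectation at most $1$. Their product $\Phi$ therefore satisfies $\mathbb E_\omega\Phi\le1$ for every $\pi$.

Now fix $\omega$ for which $F$ is unsatisfiable, and let $\pi$ be uniformly random. No revealed value is fatal, so $\Phi=(4/3)^\rho$, where $\rho$ is the number of risky lines.

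Let $a$ be exposed by a probe $(i,y)$, and take a witness $H\subseteq X_j\cup\lambda(i,y)$. An edge of rule 1) or 2) is governed by one line, and an edge of a link by its row and its column. Let $J$ be the set of rows and spare columns that govern members of $H$. Then $|J|\le2z$. Also $a\in J$, because $H$ must meet $\lambda(i,y)$.

There are at least $z$ positions $\nu\in[1:2z]$ such that $H$ contains the $\nu$-th edge of no path of $a$. Changing $\omega_a$ from $0$ to such a $\nu$ deletes no member of $H$. It also creates $\lambda(i,y)$ by rule 3). After this change $X_j$ contains $H$, whatever the values outside $J$ are.

Consequently, if $a$ comes last among $J$ in $\pi$, then all these values $\nu$ are fatal. They have total probability at least $z/(4z)$, so $a$ is risky. This shows that $\mathbb E_\pi\rho\ge\kappa/(2z)$. By Jensen's inequality and $(4/3)^{5/2}>2$,
$$\mathbb E_\pi\Phi\ge(4/3)^{\kappa/(2z)}\ge2^{\kappa/(5z)}.$$
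Finally, $\kappa>0$ implies that $F$ is unsatisfiable. The lemma follows from Markov's inequality applied to $\mathbb E_\pi\Phi$. ∎

Define the *coverage* $\mathrm{cov}(F)$ as the number of pairs $(j,y)$ such that $(j,y)$ is a probe of $F$ in $X_j$.

**Lemma 4.** *With probability at least $31/32$, simultaneously for all $\ell$, every call $F$ of length $\ell$ satisfies*
$$\mathrm{cov}(F)\le(10zN\ell)^2.\tag{4}$$

*Proof.* Apply Lemma 3 with $\xi=2\ell+N+5$ to all calls and all $j\in[0:k]$. Since $k+1\le2^N$, the total failure probability is at most
$$2^N\sum_{\ell\ge1}2^\ell\,2^{-2\ell-N-5}=1/32.$$
Outside this event, a call $F$ of length $\ell$ exposes at most $\kappa_\ell=10zN\ell$ lines in each $X_j$. Here we use $2\ell+N+5\le2N\ell$ for $N\ge7$.

Suppose that $F$ is unsatisfiable over $X_0$. Since $X_j\subseteq X_0$, every pair counted by $\mathrm{cov}(F)$ is also a probe in $X_0$. There are at most $\kappa_\ell^2$ such pairs.

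Suppose instead that $X_0$ contains a witness for $F$. Then $F$ can be unsatisfiable over $X_j$ only if this witness meets $\lambda(j,\mu(j))$. This happens for at most $z$ rows, and each contributes at most $\kappa_\ell$ pairs. So $\mathrm{cov}(F)\le z\kappa_\ell\le\kappa_\ell^2$. ∎

### D. The Lower Bound

**Theorem 1.** *There is a constant $\beta>0$ such that the following holds for all sufficiently large $N$, all $z\in[1:2^{N/2}]$, and each of the three opacity properties. Suppose that a verifier uses calls of width at most $z$ on $S_N$. Then for some algebra with a finite domain, the lengths $\ell_1,\ell_2,\dots$ of its calls satisfy*
$$\mathbb E\sum_i\min\{\ell_i^2,\,2^N\}\ \ge\ \frac{\beta\,4^N}{N^3z^4}.\tag{5}$$

*Proof.* Run the verifier over the random graph $X_0$. Let $F_1,F_2,\dots$ be its calls, and put $\mathcal C=\sum_i\min\{\ell_i^2,2^N\}$. A call is *short* if its length is at most $2^{N/2}$, and *long* otherwise.

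*Many rows must be found.* An intact row $j$ is *found by* $F_i$ if $F_i$ is the first call that is satisfiable over $X_0$ but not over $X_j$. If $j$ is never found, then the run over $X_j$ with the same random bits is identical to the run over $X_0$.

By Lemmas 1 and 2, the correct answers over these two graphs differ. Thus, for each $(\mu,\omega)$, every intact row is found with probability at least $1/3$. The expected number of rows found is at least $k/6$. As in the proof of Lemma 4, one call finds at most $z$ rows.

*Few rows are found by luck.* Fix an intact row $j$. Let $Y_j$ be the set of intact columns not assigned by $\mu$ to another row. It consists of $\mu(j)$ and the intact spare columns.

Form a list $\Lambda_j$ from the run over $X_j$ with the same random bits. For each short call in that run that is unsatisfiable over $X_j$, in order, append all $y\in Y_j$ for which it is satisfiable over $X_j\cup\lambda(j,y)$. Within one call, append the columns in increasing order. Call row $j$ *lucky* if $\mu(j)$ is among the first $\lfloor k/32\rfloor$ entries.

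Both $Y_j$ and $\Lambda_j$ are determined by $\omega$, the random bits, and the values of $\mu$ at the other rows. Conditional on these data, $\mu(j)$ is uniform in $Y_j$, since every choice in $Y_j$ has the same joint probability. Moreover, $|Y_j|-1$ is binomial with parameters $k$ and $1/2$, independently of $\omega_j$. Hence $\mathbb E[1/|Y_j|]\le2/(k+1)$, and
$$\Pr[\text{row $j$ is intact and lucky}]\le\frac12\cdot\frac k{32}\cdot\frac2{k+1}\le\frac1{32}.$$

*The other rows are expensive.* Suppose that row $j$ is not lucky and is found by a short call $F_i$. The runs over $X_0$ and $X_j$ both begin with $F_1,\dots,F_i$, and $F_i$ appends $\mu(j)$ to $\Lambda_j$. The first $\lfloor k/32\rfloor$ entries of $\Lambda_j$ were therefore appended by these calls, and they differ from $\mu(j)$.

Each such entry $y$ gives a probe $(j,y)$ in $X_j$ of the call that appended it. So row $j$ contributes at least $\lfloor k/32\rfloor\ge k/64$ to the total coverage of the short calls.

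*Counting.* When (4) holds, the number of rows that are found but not lucky is at most
$$z\cdot\#\{\text{long calls}\}+\frac{64}{k}\sum_{F_i\text{ short}}100z^2N^2\ell_i^2\ \le\ \frac{6400z^2N^2}{k}\,\mathcal C,$$
where we used $k\le2^N$. The lucky rows contribute at most $k/32$ in expectation, and so does the event that (4) fails. Therefore
$$\frac{6400z^2N^2}{k}\,\mathbb E\,\mathcal C\ \ge\ \frac k6-\frac k{16}\ \ge\ \frac k{10}.$$
Since $k=\Theta(2^N/(z\sqrt N))$, this gives (5) on average over $X_0$, and hence for some $X_0$. ∎

**Remark 2.** The width of a call is at most its length. Taking $z=s$, every verifier with calls of length at most $s\le2^{N/2}$ makes $\Omega(4^N/(N^3s^6))$ calls in expectation. Thus calls of polynomial length cannot improve on the pairwise method by more than a polynomial factor.

## V. Verification Algorithms for EP-EFAs

We first solve directed reachability with a restricted kind of query. We then implement these queries by solver calls.

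### A. Reachability with Block Queries

Let $G=(V,E)$ be an unknown directed graph with $n\ge2$ vertices, and put $b=\lceil\sqrt n\rceil$. A *block query* names sets $A,B\subseteq V$ of size at most $b$ and asks whether some edge goes from $A$ to $B$. Exchanging the two sets gives a query to the reverse graph.

For arbitrary $A,B\subseteq V$, let $\mathrm{Out}(A,B)$ be the set of vertices in $B$ with an in-neighbor in $A$. When $W\subseteq V$ is fixed, let $\mathcal B_d(P)$ be the set of vertices reachable from $P$ by at most $d$ edges within $W$.

**Lemma 5.** *The set $\mathrm{Out}(A,B)$ can be computed with*
$$O\big((1+|A|/b)(1+|B|/b)+|\mathrm{Out}(A,B)|\log n\big)\tag{6}$$
*block queries. If $|W|=m\ge b$ and $P\subseteq W$, then $\mathcal B_0(P),\dots,\mathcal B_d(P)$ can be computed with $O(dm/b+m\log n)$ block queries.*

*Proof.* Divide $A$ and $B$ into groups of size at most $b$, and query every pair of groups. After a positive answer, find a vertex of $\mathrm{Out}(A,B)$ by binary search, delete it from $B$, and query the pair again. This gives (6).

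For the second claim, apply (6) to the successive layers $L_i$ of a breadth-first search. The cost is of order
$$\sum_{i<d}(1+|L_i|/b)\frac mb+m\log n\ \le\ \frac{dm}b+\frac{m^2}{b^2}+m\log n,$$
and $m\le b^2$. ∎

An ordinary search may have $n$ layers and thus cost $n^{3/2}$ queries. We avoid this by first decomposing the graph, using only searches of depth $O(b\log n)$.

**Lemma 6.** *Let $W\subseteq V$ have size $m>b$. With an expected $O(m\log^2n)$ block queries, one can find one of the following:*

*(a) a set $C\subseteq W$ with $|C|\ge m/3$ whose vertices all reach one another;*

*(b) a partition $W=W_1\cup Z\cup W_2$ with $|Z|\le m/b$ and $|W_1|,|W_2|\le2m/3$, such that no edge goes from $W_2$ to $W_1$.*

*Proof.* Put $D=b(\lceil\log_2n\rceil+1)$ and $r=\lceil18\ln(4n)\rceil$. Sample $r$ vertices of $W$ independently and uniformly. From each, search to depth $D$ within $W$, both forwards and backwards.

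A vertex is *out-heavy* if it reaches more than half of the samples within $D$ steps. It is *in-heavy* if more than half of the samples reach it within $D$ steps. Samples are counted with multiplicity.

Every out-heavy vertex reaches every in-heavy vertex through a common sample. If at least $m/3$ vertices are of both kinds, we return them as (a).

Otherwise, more than $m/3$ vertices are not out-heavy, or more than $m/3$ are not in-heavy. Assume the former. In the latter case we use the reverse graph and exchange $W_1$ and $W_2$ at the end. Let $P$ be the set of vertices that are not out-heavy, put $d=0$, and repeat the following.

- Suppose that $|\mathcal B_d(P)|>2m/3$. If $|P|=1$, declare failure. Otherwise split $P$ into two nearly equal halves, and keep the half with the larger ball $\mathcal B_d$.
- Suppose that $|\mathcal B_d(P)|\le2m/3$. Put $Z=\mathcal B_{d+1}(P)\setminus\mathcal B_d(P)$. If $|Z|\le m/b$, return $Z$ with $W_2=\mathcal B_d(P)$ and $W_1=W\setminus\mathcal B_{d+1}(P)$. Otherwise increase $d$ by one.

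Both cases preserve $|\mathcal B_d(P)|>m/3$, so a returned partition satisfies (b).

There are at most $\lceil\log_2n\rceil$ halvings. For a fixed $P$, each increase of $d$ adds more than $m/b$ vertices to the ball, so there are fewer than $b$ increases. Hence $d<D$ throughout. The attempt needs $O(\log n)$ searches of depth at most $D$, which cost $O(m\log^2n)$ queries by Lemma 5.

Failure requires a vertex whose forward or backward ball of radius $D$ has more than $2m/3$ vertices but contains at most half of the samples. By Hoeffding's inequality, a given ball of that size has this property with probability at most $e^{-r/18}\le1/(4n)$. There are at most $2n$ balls, so an attempt fails with probability at most $1/2$. We repeat until one succeeds. ∎

**Lemma 7.** *With an expected $O(n\log^3n)$ block queries, $V$ can be partitioned into $O(b\log n)$ portals and $h=O(b)$ cells $V_1,\dots,V_h$ such that:*

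*1) the vertices in each portal all reach one another;*

*2) each cell has at most $b$ vertices;*

*3) no edge goes from $V_j$ to $V_i$ when $i<j$.*

*Proof.* Proceed recursively, starting from $W=V$. A nonempty set of size at most $b$ becomes a cell. To a larger set, apply Lemma 6.

In case (a), make $C$ a portal and recurse on $W\setminus C$. In case (b), make each vertex of $Z$ a singleton portal and recurse on $W_1$ and $W_2$, listing the cells of $W_1$ first. Properties 1)–3) follow.

The recursion has depth $O(\log n)$, and the sets at one depth are disjoint. This gives the query bound. It also shows that each depth creates at most $n/b\le b$ portals in case (b). The portals from case (a) are disjoint and larger than $b/3$, so there are fewer than $3b$ of them.

Finally, merge consecutive cells whenever their union has size at most $b$. This preserves 1)–3). Afterwards any two consecutive cells contain more than $b$ vertices together, so $h\le2n/b+1$. ∎

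Let $\Pi$ be the union of the portals. Algorithm 1 sweeps through the cells in order. A new sweep is needed only after a new portal has been reached.

---

**Algorithm 1.** Computing the vertices reachable from $I\subseteq V$.

**Step 1)** Compute the partition of Lemma 7. Set both $R$ and $A$ to the union of $I$ and all portals that meet $I$.

**Step 2)** While $A\ne\varnothing$, perform the following sweep.

**2.1)** For $i=1,\dots,h$, set $Y\leftarrow\mathrm{Out}(A,V_i\setminus R)$. Then, while $Y\ne\varnothing$, add $Y$ to $R$ and to $A$, and set $Y\leftarrow\mathrm{Out}(Y,V_i\setminus R)$.

**2.2)** Replace $A$ by the union of the portals that meet $\mathrm{Out}(A,\Pi\setminus R)$. Add the new $A$ to $R$.

**Step 3)** Return $R$.

---

**Theorem 2.** *Algorithm 1 returns exactly the vertices reachable from $I$. In expectation, it uses $O(n\log^3n)$ block queries and $n^{3/2}\log^{O(1)}n$ time.*

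*Proof.* Every vertex added to $R$ is reachable, using property 1) for the portals. For the converse, we show that at the start of each sweep, all out-neighbors of $R\setminus A$ lie in $R$. This is trivial initially, and it gives the result when $A=\varnothing$.

Let $u$ belong to $A$ at the end of Step 2.1), and let $(u,v)$ be an edge. If $v\in\Pi$, then $v\in R$ after Step 2.2). Suppose that $v\in V_i$. If $u$ was in $A$ before cell $i$ was treated, or was added while it was treated, then $v\in R$ after that treatment. Otherwise $u$ lies in a later cell, which contradicts property 3). This proves the invariant.

Each portal is either contained in $R$ or disjoint from it. Every sweep except the last adds a new portal, so there are $O(b\log n)$ sweeps.

Consider a sweep in which $|A|=a$ at the end of Step 2.1). Apply (6), leaving aside the $O(\log n)$ cost for each new vertex. The first operations on the cells, together with Step 2.2), cost $O(b(1+a/b))$. The inner loops have at most $a$ iterations in total, each of constant cost. So the sweep costs $O(b+a)$.

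Each vertex belongs to $A$ in at most one sweep and is new at most once. Hence Step 2) uses $O(b^2\log n+n\log n)=O(n\log n)$ queries, and Lemma 7 gives the total.

The remaining work consists of set operations. Those for $\mathrm{Out}(A,B)$ take time $b\log^{O(1)}n$ times the expression (6). The same factor covers the bookkeeping in the searches, the decomposition and the sweeps. This gives the time bound. ∎

### B. Verification of the Three Opacity Properties

Following [3], let $\Gamma$ be the graph on $Q\times2^Q$ with an edge $(q,P)\to(q',P')$ whenever some observable unit $a$ satisfies
$$q'\in\delta(\{q\},a)\quad\text{and}\quad P'=\delta(P,a).$$
For $U,P\subseteq Q$, put
$$I(U,P)=\{(q,\delta(P,\epsilon)):q\in\delta(U,\epsilon)\}.$$
Write $\mathrm{Reach}(I)$ for the set of vertices of $\Gamma$ reachable from $I$, and put $R_0=\mathrm{Reach}(I(Q_0,Q_0))$.

**Lemma 8.** *The three properties are characterized as follows.*

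*1) Current-state opacity fails exactly when $R_0$ contains some $(q,P)$ with $q\in Q_s$ and $P\cap Q_{ns}=\varnothing$.*

*2) Initial-state opacity fails exactly when $\mathrm{Reach}(I(Q_s,Q_{ns}))$ contains a vertex $(q,\varnothing)$.*

*3) Infinite-step opacity fails exactly when a vertex $(q',\varnothing)$ is reachable from*
$$\bigcup_{(q,P)\in R_0,\ q\in Q_s}I(\{q\},P\cap Q_{ns}).$$

*Proof.* Induction on the number of units shows that $\mathrm{Reach}(I(U,P))$ consists of the pairs $(q,\delta(P,w))$ with $q\in\delta(U,w)$, over all observations $w$. The three statements are then the negations of (1), (2) and (3). ∎

The $M$ calls $\gamma_{t,0}$ determine the silent transitions, and hence all closures $\delta(P,\epsilon)$. We make these calls first. The next lemma tests $s^2$ potential edges with calls whose length is only about $s$.

**Lemma 9.** *Let $A,B\subseteq Q\times2^Q$ have size at most $s\le2^{N/2}$. Whether $\Gamma$ has an edge from $A$ to $B$ can be decided by $K$ calls of width at most $K$. Each is a Boolean circuit over the observable guards, and has length and construction time $O^*(s)$.*

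*Proof.* We use one call for each unit length $j\in[1:K]$. Let $x=(x_1,\dots,x_j)$.

For $P\subseteq Q$ and $q'\in Q$, let $\Delta_{P,q'}(x)$ be the disjunction of $\gamma_{t,j}(x)$ over the transitions $t$ whose source is in $\delta(P,\epsilon)$ and whose target reaches $q'$ silently. It holds exactly when $q'\in\delta(P,\langle x\rangle)$.

Encode states in binary and state sets by characteristic vectors. For every $(q,P)\in A$ and $q'\in Q$, form the bit string
$$\big(\Delta_{\{q\},q'}(x),\ q',\ (\Delta_{P,q''}(x))_{q''\in Q},\ 0\big).$$
For every $(q',P')\in B$, form the constant string $(1,q',P',1)$. The unit $\langle x\rangle$ induces an edge from $A$ to $B$ exactly when two of these strings differ only in their last bit. After lexicographic sorting, it suffices to test adjacent strings.

There are $L\le(N+1)s$ strings, each of $O(N)$ bits. Batcher's network [15] sorts them with $O(L\log^2L)$ comparators, each a circuit of size $O(N)$. The resulting circuit has length $O^*(s)$ and can be constructed within the same bound. ∎

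**Theorem 3.** *For every $s\in[1:2^{N/2}]$, there is a zero-error verifier for the three opacity properties whose calls have width at most $K$ and length $O^*(s)$. In expectation, it makes $O^*(4^N/s^2)$ calls and takes $O^*(4^N/s)$ time outside the solver.*

*Proof.* By Lemma 8, it suffices to run Algorithm 1 on $\Gamma$ three times. Here $n=N2^N$, so Theorem 2 gives an expected $O^*(2^N)$ block queries.

Divide both sets of a block query into groups of size at most $s$, and apply Lemma 9 to every pair of groups. This takes $K\lceil b/s\rceil^2=O^*(2^N/s^2)$ calls per block query.

Writing all the calls takes expected time $O^*(4^N/s)$. This also covers the $O^*(2^{3N/2})$ time for the remaining work. ∎

**Remark 3.** For $s=\lfloor2^{N/2}\rfloor$, the expected time is $O^*(2^{3N/2})$. This can be exponentially smaller than the symbolic observer itself. Indeed, over $X=V\times V$, the observer of $S_N$ has a transition between any two states $\{q_{\rm s}\}\cup[U]$ with $U\ne U_{\rm out}$, and hence $\Omega(4^N/N)$ transitions. In the measure of [1], which ignores the length of a call, the expected solver cost falls from $g(K)\,2^{N+MK}$ to $g(K)\cdot O^*(2^N)$.

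### C. Optimality

**Theorem 4.** *Consider verifiers whose width is bounded by a polynomial in $N,M,K$. For each of the three opacity properties, the following worst-case expected bounds are optimal up to factors polynomial in $N,M,K$.*

*1) With calls of length $O^*(s)$, where $1\le s\le2^{N/2}$, the number of calls is $4^N/s^2$.*

*2) If a call of length $\ell$ costs $\ell^\alpha$, for fixed $\alpha\in[0,2]$, the total cost of the calls is $2^{(1+\alpha/2)N}$.*

*3) The running time outside the solver is $2^{3N/2}$.*

*Proof.* The upper bounds follow from Theorem 3, with $s=\lfloor2^{N/2}\rfloor$ for 2) and 3).

For the lower bounds, apply Theorem 1. On $S_N$, the width and all hidden factors are polynomial in $N$. Statement 1) follows from $\min\{\ell^2,2^N\}\le\ell^2$. Statement 2) follows from
$$\min\{\ell^2,2^N\}\le\ell^\alpha\,2^{(1-\alpha/2)N}.$$
Statement 3) follows from the case $\alpha=1$ and Assumption 3. ∎

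**Remark 4.** The same bounds hold for universality of nondeterministic symbolic finite automata. For the lower bound, delete $q_{\rm s}$ from $S_N$ and make all states accepting. For the upper bound, add an isolated secret initial state with a loop guarded by $\top$, and verify current-state opacity with the accepting states as $Q_{ns}$.

**Remark 5.** Some restriction on width is necessary in Theorem 4. With unrestricted width, one call of length $O^*(2^N)$ can describe an entire violating path in $\Gamma$. The lower bounds also do not cover an incremental solver that charges only for changes between calls, or an algorithm designed for one particular theory.

## VI. Conclusion

We have determined the cost of verifying current-state, initial-state and infinite-step opacity of EP-EFAs with a black-box solver. Under Assumptions 1–3 and with polynomially many data variables per call, the optimal expected time is $2^{3N/2}$ up to polynomial factors. This lies strictly between the $2^N$ that suffices for explicit alphabets and the $4^N$ needed to construct the symbolic observer. Reaching it requires exponentially long calls, since calls of length about $s\le 2^{N/2}$ must number about $4^N/s^2$.

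Two questions remain open. The first is whether a deterministic verifier can attain the same time; our algorithm uses randomness only in Lemma 6. The second is the exact dependence on the width when it is exponential in $N$, where our bounds no longer match.

## References

[1] W. Deng, D. Qiu, and J. Yang, "Opacity of parametric discrete event systems: Models, decidability, and algorithms," arXiv:2307.03870, 2023.

[2] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

[3] J. Balun and T. Masopust, "K-step opacity in discrete event systems: Verification, complexity, and relations," arXiv:2109.02158, 2021.

[4] J. Balun, T. Masopust, and P. Osička, "Speed me up if you can: Conditional lower bounds on opacity verification," arXiv:2304.09920, 2023.

[5] M. Veanes, P. de Halleux, and N. Tillmann, "Rex: Symbolic regular expression explorer," in *Proc. ICST*, 2010, pp. 498–507.

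[6] D. Fisman, H. Frenkel, and S. Zilles, "On the complexity of symbolic finite-state automata," arXiv:2011.05389, 2020.

[7] Y. M. Y. Feldman, N. Immerman, M. Sagiv, and S. Shoham, "Complexity and information in invariant inference," *Proc. ACM Program. Lang.*, vol. 4, no. POPL, Art. 5, 2020.

[8] S. Assadi, D. Chakrabarty, and S. Khanna, "Graph connectivity and single element recovery via linear and OR queries," arXiv:2007.06098, 2020.

[9] C. Dürr, M. Heiligman, P. Høyer, and M. Mhalla, "Quantum query complexity of some graph problems," *SIAM J. Comput.*, vol. 35, no. 6, 2006.

[10] R. Paturi, P. Pudlák, and F. Zane, "Satisfiability coding lemma," in *Proc. FOCS*, 1997.

[11] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen, "Negative-weight single-source shortest paths in near-linear time," in *Proc. FOCS*, 2022.

[12] V. Ashvinkumar, A. Bernstein, N. Cao, C. Grunau, B. Haeupler, Y. Jiang, D. Nanongkai, and H.-H. Su, "Parallel, distributed, and quantum exact single-source shortest paths with negative edge weights," in *Proc. ESA*, 2024, arXiv:2303.00811.

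[13] S. Chechik, T. D. Hansen, G. F. Italiano, J. Łącki, and N. Parotsidis, "Decremental single-source reachability and strongly connected components in $\tilde O(m\sqrt n)$ total update time," in *Proc. FOCS*, 2016.

[14] A. R. Bradley, Z. Manna, and H. B. Sipma, "What's decidable about arrays?" in *Proc. VMCAI*, 2006.

[15] K. E. Batcher, "Sorting networks and their applications," in *Proc. AFIPS Spring Joint Computer Conf.*, 1968.
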